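# Sliced Score Matching without Uniform Convergence: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced score matching fits an unnormalized model by comparing scores along random directions. Song, Garg, Shi and Ermon (2019) showed that the resulting estimator is consistent and asymptotically normal, using symmetrization, chaining and metric entropy. Textbook arguments are shorter, but they still control the empirical objective over whole sets of parameters. We give a self-contained proof that avoids this step. One matrix identity computes the population objective, one inequality gives consistency, and a second inequality gives normality. The only limit theorems used are the ordinary strong law, the central limit theorem and Slutsky's lemma. The proof also yields almost sure convergence, requires no boundary condition at infinity, and needs fewer moments for consistency.

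## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) estimates a density without evaluating its partition function, at the price of computing the trace of a Hessian. Sliced score matching (Song et al., 2019) avoids that trace by using a few random projections per data point. Its main theoretical guarantee, Theorems 2 and 3 of Song et al., is that the estimator is consistent and asymptotically normal for every fixed number of projections, with an explicit covariance.

The original proof rests on five lemmas. The longest bounds the expected supremum of an empirical process by Dudley's entropy integral. One can replace that lemma by a classical uniform law of large numbers, or by the covering argument of Wald (1949). In either case one must still control the objective on sets of parameters, and then keep the estimator out of the complement of each neighborhood of the truth.

We show that these steps can be skipped. Let $L$ be the sliced Fisher divergence and $\hat\theta_N$ the estimator. The definition of a minimizer and the ordinary strong law imply that, almost surely,

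$$
L(\theta)\le \kappa\,\liminf_{N\to\infty}\|\hat\theta_N-\theta\|\qquad\text{for all }\theta, \tag{1}
$$

where $\kappa$ is a constant. The right side vanishes at any limit point of $\hat\theta_N$. The left side vanishes only at the true parameter. On a compact parameter space, this proves consistency.

The rest of the proof is shortened by collecting the projections of each data point into one random matrix, in which the loss is linear. The original Lipschitz and variance lemmas then take a line or two each. For normality we keep the classical linearization of Cramér (1946), arranged so that a single inequality also supplies the integrability and differentiability facts that it needs. Section 5 compares the proof with earlier ones and credits its ingredients. Appendix A contains the complete argument and uses no result of Song et al.

## 2 BACKGROUND

We observe i.i.d. points $x_1,x_2,\ldots\in\mathbb R^D$ with density $p_d$. The model is a family of densities $p_m(x;\theta)$, $\theta\in\Theta\subset\mathbb R^k$, known up to normalization, and $p_d=p_m(\cdot\,;\theta^*)$. The scores are $s_m(x;\theta)\triangleq\nabla_x\log p_m(x;\theta)$ and $s_d(x)\triangleq\nabla_x\log p_d(x)$.

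Let $v\sim p_v$ be a random vector independent of $x\sim p_d$, and put $\Sigma\triangleq\mathbb E[vv^\top]$. The sliced Fisher divergence and its tractable surrogate are

$$
L(\theta)\triangleq\tfrac12\,\mathbb E\big[(v^\top s_m(x;\theta)-v^\top s_d(x))^2\big],
$$

$$
J(\theta;p_v)\triangleq\mathbb E\big[v^\top\nabla_x s_m(x;\theta)\,v+\tfrac12(v^\top s_m(x;\theta))^2\big].
$$

Fix $M\ge1$ and give each $x_n$ its own independent projections $v_{n1},\dots,v_{nM}\sim p_v$. The estimator $\hat\theta_N$ is any measurable choice of a minimizer over $\Theta$ of

$$
\hat J_N(\theta)\triangleq\frac1{NM}\sum_{n=1}^N\sum_{l=1}^M\Big[v_{nl}^\top\nabla_x s_m(x_n;\theta)\,v_{nl}+\tfrac12\big(v_{nl}^\top s_m(x_n;\theta)\big)^2\Big].
$$

## 3 SLICED SCORE MATCHING IN MATRIX FORM

Each summand of $\hat J_N$ is a quadratic form in the projection vector. We can therefore separate the model from the projections by defining

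$$
F(x;\theta)\triangleq\nabla_x s_m(x;\theta)+\tfrac12\,s_m(x;\theta)s_m(x;\theta)^\top,
\qquad
S_n\triangleq\frac1M\sum_{l=1}^M v_{nl}v_{nl}^\top .
$$

The pairs $(x_n,S_n)$ are i.i.d. copies of a pair $(x,S)$ with independent components and $\mathbb E S=\Sigma$. Write $P_N$ for the average over the first $N$ pairs and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. We work with the excess loss

$$
g(\theta)\triangleq\big\langle S,\;F(x;\theta)-F(x;\theta^*)\big\rangle,
\qquad\text{so that}\qquad
P_N\,g(\theta)=\hat J_N(\theta)-\hat J_N(\theta^*). \tag{2}
$$

Its mean is given by a matrix form of Hyvärinen's identity, in which the projections play no part.

**Theorem 1.** *Let $\delta(x)\triangleq s_m(x;\theta)-s_d(x)$. Under Assumptions 1–3 (Appendix A.2),*

$$
\mathbb E\big[F(x;\theta)-F(x;\theta^*)\big]=\tfrac12\,\mathbb E[\delta\delta^\top]. \tag{3}
$$

*Consequently $\mathbb E\,g(\theta)=L(\theta)$, and $L(\theta)>0$ unless $\theta=\theta^*$.*

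In particular, $J(\theta;p_v)=L(\theta)+J(\theta^*;p_v)$ whenever $J$ is finite, so $J$ and $L$ have the same derivatives in $\theta$.

## 4 THEORETICAL ANALYSIS

We label the nine assumptions of Song et al. S1–S9, in their order. Each of our numbered assumptions follows from theirs, and Appendix A records how.

### 4.1 CONSISTENCY

We assume that the model is positive, well specified and identifiable, with square-integrable scores (Assumption 1), and that $\Sigma\succ0$ (Assumption 2). We also assume that $F$ is Lipschitz in $\theta$ with an integrable constant (Assumption 3), and that $\Theta$ is compact (Assumption 4).

**Theorem 2 (Consistency).** *Under Assumptions 1–4, for every $M\ge1$, we have $\hat\theta_N\to\theta^*$ almost surely, and hence in probability.*

*Sketch of proof.* The function $P_Ng$ is Lipschitz and is nonpositive at $\hat\theta_N$. This bounds its value at any fixed $\theta$, and letting $N\to\infty$ gives (1). The full proof is in Appendix A.3. ∎

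**Remark 1.** The boundary condition S3 and the fourth-moment condition S8 are not used. The Lipschitz constants in S7 need only be integrable.

### 4.2 ASYMPTOTIC NORMALITY

We now add second moments (Assumption 5) and a Lipschitz condition on second derivatives in $\theta$ (Assumption 6). Put $T_{ij}\triangleq\nabla_\theta F_{ij}(x;\theta^*)$. The quantities in the covariance formula of Song et al. are then

$$
\mathfrak V_{ijpq}\triangleq\mathbb E[T_{ij}T_{pq}^\top],\qquad
V_{ij}\triangleq\mathfrak V_{iijj},\qquad
W_{ij}\triangleq\mathfrak V_{ijij},\qquad
\mathfrak S_{ijpq}\triangleq\mathbb E[v_iv_jv_pv_q].
$$

**Theorem 3 (Asymptotic normality).** *Let Assumptions 1–6 hold, with $\theta^*$ in the interior of $\Theta$. Then $H\triangleq\nabla^2_\theta L(\theta^*)$ exists. If $H$ is invertible, then*

$$
\sqrt N(\hat\theta_N-\theta^*)\xrightarrow{d}\mathcal N\big(0,\;H^{-1}\Omega H^{-1}\big),
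$$

*where*

$$
\Omega=\sum_{i,j,p,q}\Big[\Big(1-\frac1M\Big)\Sigma_{ij}\Sigma_{pq}+\frac1M\,\mathfrak S_{ijpq}\Big]\mathfrak V_{ijpq}. \tag{4}
$$

*If the coordinates of $v$ are independent with mean $0$, variance $1$ and fourth moment $\mu$, then $L$ is the ordinary Fisher divergence and*

$$
\Omega=\sum_{i,j}V_{ij}+\frac{\mu-1}{M}\sum_iV_{ii}+\frac2M\sum_{i\ne j}W_{ij}. \tag{5}
$$

*Rademacher projections have $\mu=1$, and Gaussian projections have $\mu=3$.*

*Sketch of proof.* We linearize $\nabla_\theta g$ at $\theta^*$ and average the error bound twice. The population average identifies $H$. The sample average shows that $\hat\theta_N-\theta^*$ is asymptotically a mean of i.i.d. vectors. The full proof is in Appendix A.4. ∎

**Remark 2.** The conditions on $\theta^*$ and $H$ are implicit in Song et al. Their statement inverts $H$, and their proof sets the gradient to zero at the minimizer. Interiority cannot be dropped. The model $\mathcal N(\theta,1)$ with $\Theta=[0,1]$, $\theta^*=0$ and $v=\pm1$ satisfies S1–S9. There $\hat\theta_N$ is the sample mean clipped to $[0,1]$, so $\sqrt N\hat\theta_N$ converges in law to $\max(Z,0)$ with $Z\sim\mathcal N(0,1)$.

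### 4.3 CONNECTION TO OTHER METHODS

**Connection to score matching.** Until $\Omega$ is evaluated, the proofs use only that $S$ is independent of $x$, that $\mathbb ES\succ0$, and that $\|S\|$ has a finite first moment (second moment, for normality). The constant choice $S=I$ is ordinary score matching. That estimator is therefore consistent and asymptotically normal with $\Omega=\sum_{i,j}V_{ij}$, which is Corollary 1 of Song et al.

**Connection to dependent projections.** For the same reason, the $M$ projections of one data point may be dependent, for example mutually orthogonal. Both theorems still hold, with the bracket in (4) replaced by $\mathbb E[S_{ij}S_{pq}]$ and the special case (5) omitted.

## 5 RELATED WORK

### 5.1 ASYMPTOTICS OF SCORE MATCHING

**The original proof.** Song et al. (2019) obtain consistency from an $O(N^{-1/2})$ bound on $\mathbb E\sup_\theta|\hat J_N-J|$. That intermediate bound is not part of their theorems, and we neither use nor reprove it. The entries of $F$ already occur in their variance calculation. The identity $v^\top Av=\langle vv^\top,A\rangle$ underlies the trace estimator of Hutchinson (1990), which they also discuss.

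**Diffusion score matching.** The closest subsequent work is Barp et al. (2019), who prove weak consistency and asymptotic normality for score matching with a deterministic weight matrix. For consistency they check continuity and an integrable envelope, which are the inputs to the uniform-convergence route described below. They also integrate by parts under integrability conditions in place of boundary conditions, a principle that goes back to Gaffney (1954). The translation argument we use for that step is a standard device in analysis.

**Exponential families.** When the log-density is linear in $\theta$ up to normalization, the estimator has a closed form and short proofs are available (Forbes and Lauritzen, 2015; Shetty et al., 2026). These do not cover the general models treated here.

### 5.2 GENERAL M-ESTIMATION

**Uniform laws.** The shortest general route we know has two stages (Jennrich, 1969; Newey and McFadden, 1994). The first proves a uniform law of large numbers, which for Lipschitz losses can be done with finite nets (Newey, 1991). The second shows that the population minimum is well separated, and transfers convergence of values to convergence of minimizers. Inequality (1) replaces both stages. Its proof involves no supremum, net or separation constant.

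**One-sided arguments.** Wald (1949) already avoids uniform convergence; see Bücher et al. (2025) for a recent version. That method takes infima of the loss over shrinking balls, passes to the limit in their expectations, and extracts a finite subcover. Epi-convergence proofs (Hess, 1996; Royset and Wets, 2017) apply the strong law to countably many auxiliary losses and then deduce convergence of minimizers. We borrow one-sidedness from the first method and the countable dense set from the second. Our simplification is to apply the Lipschitz bound directly between the estimator and a fixed parameter, so that no auxiliary loss or cover is needed.

**Linearization.** The method behind Theorem 3 is Cramér's (1946); see also van der Vaart (1998, Section 5.6). We claim no new principle for this step. Standard statements assume that the Hessian of the loss is integrable, and Song et al. use this fact and $\mathbb E\nabla^2_\theta g=\nabla^2_\theta\mathbb Eg$ without proof. Here both follow from the inequality that linearizes the estimator.

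## 6 CONCLUSION

The asymptotic theory of sliced score matching follows from the identity (3), a Lipschitz bound at the minimizer, and a first-order expansion of the gradient. The projections enter only through the first two moments of one random matrix. No uniform control of the empirical objective is needed, and the shorter argument gives almost sure consistency under weaker assumptions.

## A PROOFS

### A.1 NOTATIONS

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\partial_uw\triangleq u^\top\nabla_xw$. Gradients of $g$ and $L$ are taken in $\theta$. By convexity, $\mathbb E\|S\|\le\mathbb E\|v\|^2$ and $\mathbb E\|S\|^2\le\mathbb E\|v\|^4$.

We use the fundamental theorem of calculus in the following form (Rudin, 1987, Theorem 7.21): if $\varphi$ is differentiable at every point of $[0,1]$ and $\varphi'$ is integrable, then $\varphi(1)-\varphi(0)=\int_0^1\varphi'$.

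### A.2 BASIC PROPERTIES

**Assumption 1 (Model; S1, S4, S5).** Each $p_m(\cdot\,;\theta)$ is a positive density with a differentiable score, and $\mathbb E\|s_m(x;\theta)\|^2<\infty$. Moreover, $p_m(\cdot\,;\theta)=p_d$ if and only if $\theta=\theta^*$.

**Assumption 2 (Projections; S2).** $\mathbb E\|v\|^2<\infty$ and $\Sigma\succ0$.

**Assumption 3 (Lipschitz continuity).** For all $\theta,\theta'\in\Theta$, we have $\|F(x;\theta)-F(x;\theta')\|\le\Lambda(x)\|\theta-\theta'\|$, where $\mathbb E\Lambda<\infty$.

Assumption 3 follows from S7 by taking $\Lambda=L_1+\frac12L_2$, where $L_1,L_2$ are the Lipschitz constants given there.

**Proof of Theorem 1.** Fix $\theta$ and let $G(x)\triangleq F(x;\theta)-F(x;\theta^*)$. This matrix is symmetric, and $\mathbb E\|G\|<\infty$ by Assumption 3. Fix $u\in\mathbb R^D$ and let $w\triangleq p_d\,u^\top\delta$. Since $\nabla_xp_d=p_ds_d$ and $s_m=s_d+\delta$,

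$$
\partial_uw=p_d\big[u^\top(\nabla_x\delta)\,u+(u^\top\delta)(u^\top s_d)\big]
=p_d\big[u^\top Gu-\tfrac12(u^\top\delta)^2\big].
$$

As $\mathbb E\|\delta\|^2<\infty$, both $w$ and $\partial_uw$ are Lebesgue integrable. Translation invariance and Fubini's theorem give

$$
0=\int\big[w(x+u)-w(x)\big]\,dx=\int\!\!\int_0^1\partial_uw(x+tu)\,dt\,dx=\int\partial_uw\,dx. \tag{6}
$$

The double integral converges absolutely, so the fundamental theorem of calculus applies for almost every $x$. By (6), the symmetric matrices $\mathbb EG$ and $\frac12\mathbb E[\delta\delta^\top]$ have the same quadratic form. This proves (3).

By independence, $\mathbb Eg(\theta)=\langle\Sigma,\mathbb EG\rangle=\frac12\mathbb E[\delta^\top\Sigma\delta]=L(\theta)$. Suppose that this is zero. Since $\Sigma\succ0$, $p_d>0$ and $\delta$ is continuous, $\delta$ vanishes everywhere. The densities $p_m(\cdot\,;\theta)$ and $p_d$ then have a constant ratio, so they are equal and $\theta=\theta^*$. ∎

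**Remark 3.** Theorem 1 of Song et al., which has no Lipschitz hypothesis, also follows from (6). If the integrand of $J(\theta;p_v)$ is integrable, then for $p_v$-almost every $u$ we may take $w=p_d\,u^\top s_m$. This gives $\mathbb E[v^\top\nabla_xs_m\,v]=-\mathbb E[(v^\top s_m)(v^\top s_d)]$. Expanding the square yields $L(\theta)=J(\theta;p_v)+\frac12\mathbb E[(v^\top s_d)^2]$.

### A.3 CONSISTENCY

**Assumption 4 (Compactness; S6).** $\Theta$ is compact.

**Proof of Theorem 2.** Let $K\triangleq\|S\|\Lambda(x)$. By independence, $\kappa\triangleq\mathbb EK<\infty$. By (2) and Cauchy–Schwarz, $g$ is $K$-Lipschitz, so $L=\mathbb Eg$ is $\kappa$-Lipschitz. Since $\hat\theta_N$ is a minimizer, $P_Ng(\hat\theta_N)\le0$. Therefore

$$
P_N\,g(\theta)\le(P_NK)\,\|\hat\theta_N-\theta\|\qquad\text{for all }\theta\in\Theta. \tag{7}
$$

Fix a countable dense set $Q\subset\Theta$. By the strong law, with probability one, $P_NK\to\kappa$ and $P_Ng(\theta)\to L(\theta)$ for every $\theta\in Q$. On this event, (7) gives

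$$
L(\theta)\le\kappa\,\liminf_{N\to\infty}\|\hat\theta_N-\theta\|\qquad\text{for all }\theta\in Q.
$$

Both sides are $\kappa$-Lipschitz in $\theta$, so the inequality holds on all of $\Theta$. At any limit point $\theta$ of $(\hat\theta_N)$ the right side is zero, so $\theta=\theta^*$ by Theorem 1. A sequence in a compact set with only one limit point converges to it. ∎

### A.4 ASYMPTOTIC NORMALITY

**Assumption 5 (Second moments; S7, S8).** $\mathbb E\Lambda^2<\infty$ and $\mathbb E\|v\|^4<\infty$.

**Assumption 6 (Smoothness).** There are $r>0$ and a function $\Gamma$ with $\mathbb E\Gamma<\infty$ such that, for $\|\theta-\theta^*\|<r$, every $F_{ij}(x;\theta)$ is twice differentiable in $\theta$ and

$$
\|\nabla_\theta^2F_{ij}(x;\theta)-\nabla_\theta^2F_{ij}(x;\theta^*)\|\le\Gamma(x)\,\|\theta-\theta^*\|.
$$

Assumption 6 follows from S9 by taking $\Gamma=\max_{i,j}(M_{ij}+\frac12N_{ij})$, where $M_{ij},N_{ij}$ are the Lipschitz constants given there.

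**Proof of Theorem 3.** Shrink $r$ so that the ball $\|\theta-\theta^*\|<r$ lies in $\Theta$. On this ball $\|\nabla g\|\le K$, and $\mathbb EK^2<\infty$ by Assumption 5. Put

$$
a\triangleq\nabla g(\theta^*),\qquad B\triangleq\nabla^2g(\theta^*),\qquad R\triangleq\Gamma(x)\sum_{i,j}|S_{ij}|.
$$

Then $\mathbb ER<\infty$, and the mean value inequality gives

$$
\|\nabla g(\theta^*+h)-a-Bh\|\le R\|h\|^2\qquad\text{for }\|h\|<r. \tag{8}
$$

**Step 1: Average (8) over the population.** By (8), $\|Bh\|\le2K+R\|h\|^2$. Taking $h$ along each coordinate axis shows that $B$ is integrable. Dominated convergence, with dominating function $K$, gives $\nabla L=\mathbb E\nabla g$ on the ball. Hence

$$
\nabla L(\theta^*+h)=\mathbb Ea+(\mathbb EB)h+O(\|h\|^2).
$$

Thus $H$ exists and equals the symmetric matrix $\mathbb EB$. Also $\mathbb Ea=\nabla L(\theta^*)=0$, because $\theta^*$ minimizes $L$.

**Step 2: Average (8) over the sample.** Let $h_N\triangleq\hat\theta_N-\theta^*$ and $y_N\triangleq-H^{-1}P_Na$. Almost surely, $h_N\to0$ by Theorem 2, while $P_NB\to H$ and $P_NR\to\mathbb ER$ by the strong law. For large $N$ the minimizer lies in the ball, so $P_N\nabla g(\hat\theta_N)=0$. Then (8) gives

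$$
\|H(h_N-y_N)\|=\|P_Na+Hh_N\|\le\big(\|P_NB-H\|+(P_NR)\|h_N\|\big)\,\|h_N\|.
$$

So for large $N$ we have $\|h_N-y_N\|\le\varepsilon_N\|h_N\|$, where $\varepsilon_N\to0$ almost surely. Once $\varepsilon_N\le\frac12$, this forces $\|h_N\|\le2\|y_N\|$, and hence $\|h_N-y_N\|\le2\varepsilon_N\|y_N\|$.

Since $\mathbb Ea=0$ and $\|a\|\le K$, the central limit theorem gives

$$
\sqrt N\,y_N\xrightarrow{d}\mathcal N(0,H^{-1}\Omega H^{-1}),\qquad\Omega\triangleq\mathbb E[aa^\top].
$$

It follows that $\sqrt N(h_N-y_N)\to0$ in probability. By Slutsky's lemma, $\sqrt N\,h_N$ has the same normal limit.

**Step 3: Evaluate $\Omega$.** By (2), $a=\sum_{i,j}S_{ij}T_{ij}$, where $\|T_{ij}\|\le\Lambda$. Independence of $S$ and $x$ gives

$$
\Omega=\sum_{i,j,p,q}\mathbb E[S_{ij}S_{pq}]\,\mathfrak V_{ijpq}.
$$

The product $S_{ij}S_{pq}$ is an average of $M^2$ terms. The $M$ terms that use the same projection twice have mean $\mathfrak S_{ijpq}$, and the others have mean $\Sigma_{ij}\Sigma_{pq}$. This proves (4).

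For independent standardized coordinates, $\Sigma=I$, so $L=\frac12\mathbb E\|\delta\|^2$ is the Fisher divergence. Moreover,

$$
\mathfrak S_{ijpq}=I_{ij}I_{pq}+I_{ip}I_{jq}+I_{iq}I_{jp}+(\mu-3)\,\mathbf 1\{i=j=p=q\}.
$$

Since $T_{ij}=T_{ji}$, substitution in (4) gives

$$
\Omega=\sum_{i,j}V_{ij}+\frac2M\sum_{i,j}W_{ij}+\frac{\mu-3}{M}\sum_iV_{ii}.
$$

This is (5), because $W_{ii}=V_{ii}$. ∎
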